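\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Loss}{\mathcal{L}}

\title{A Short Proof of the Inverse Modified Error Estimate\\ for implicitly-templated ODE-nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ODE-nets trained through an implicit Runge--Kutta scheme whose stage equations are solved by a fixed number of fixed-point or Newton--Raphson iterations. Zhu, Bertalan, Zhu, Tang and Kevrekidis proved that the learned vector field agrees with a truncated Inverse Modified Differential Equation (IMDE), up to a multiple of the learning loss and a sub-exponentially small remainder. We give a short, self-contained proof of their theorem. We write the IMDE as a fixed-point equation and compare both the network and the truncated series with the same iterates. The only estimate needed for the solver is that its stages stay in a ball. The Schwarz lemma and Cauchy's estimate supply the rest. The proof also makes the remainder exponentially small, with explicit constants that do not depend on the solver, the iteration number, the number of compositions or the dimension.
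\end{abstract}

\noindent\textbf{Key words.} learning dynamics, ODE-nets, implicit schemes, inverse modified differential equations, backward error analysis

\smallskip
\noindent\textbf{MSC codes.} 37M10, 65L06, 65L09, 65L70

\section{Introduction}

A common way to learn an unknown vector field $f$ from trajectories is to place a neural network $f_\theta$ inside a numerical integrator and fit the output to the data \cite{chen2018,rico1993}. Such a model is called an ODE-net. A perfect fit does not give $f_\theta=f$, because the network also compensates for the error of the integrator.

The Inverse Modified Differential Equation (IMDE) describes this effect \cite{zhu2020,zhu2022}. Its right-hand side is the formal series $f_h=f+hf_1+h^2f_2+\cdots$ whose numerical solution with step $h$ is the exact solution for $f$. The series diverges in general, so a rigorous statement concerns a truncation $f_h^K$. For implicit Runge--Kutta schemes unrolled by fixed-point or Newton--Raphson iteration, the main theorem of Zhu, Bertalan, Zhu, Tang and Kevrekidis \cite[Theorem 3.1]{zhu2023} is the estimate
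\begin{equation}\label{eq:old}
\norm{f_\theta(x)-f_h^K(x)}\le c_1m\,e^{-\gamma_1/\Delta t^{1/q}}+\frac{e}{e-1}\,\Loss .
\end{equation}
Here $\Delta t$ is the data step, $\Loss$ is the learning loss on a complex ball around $x$, and $m$ bounds the analytic fields $f$ and $f_\theta$.

Their proof has three parts. First, three conditions on the scheme are checked, separately for each solver, by following the difference of two numerical solutions through all stages, iterations and steps \cite[Lemmas B.3 and B.4]{zhu2023}. Second, an inductive analysis of the coefficients $f_k$, taken from \cite{zhu2022}, shows that $f_h^K$ is bounded and nearly reproduces the exact flow \cite[Lemma B.2]{zhu2023}. This part produces the exponent $q$, which exceeds $13$ with the constants given there. Third, a recursion on nested balls compares $f_\theta$ with $f_h^K$.

In this paper we show that the third part, applied to a different comparison field, does almost all of the work. We write the IMDE as $g=F-E[g]$ and compare $f_\theta$ with the iterates $g_{n+1}=F-E[g_n]$. One contraction estimate for $E$ shows that the iterates stay bounded for complex step sizes, and that they approach $f_\theta$ up to the loss. The truncated IMDE is a Taylor polynomial of $g_K$, so the second part reduces to summing a geometric series. The contraction estimate follows by analyticity from a bound on a \emph{single} numerical solution. This replaces the first part by a few lines that cover both solvers. We obtain \eqref{eq:old} with $q=1$ and $c_1=9$.

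\subsection{Related works}

The IMDE is the equation behind the modifying integrators of Chartier, Hairer and Vilmart \cite{chartier2007}. The estimate \eqref{eq:old} was proved for exactly solved Runge--Kutta schemes in \cite{zhu2020,zhu2022} and extended to unrolled schemes in \cite{zhu2023}. These are the closest earlier works. We keep their recursion on nested balls, which is the source of the factor $e/(e-1)$, but we use none of their lemmas. For linear multistep methods, a related estimate with remainder $e^{-\gamma/h^{2/5}}$ appears in \cite{zhuwu2022}. Modified equations have also been used to design training objectives \cite{jiang2026}.

Exponentially small remainders are classical in the forward problem, where a flow is sought for a given numerical map \cite{benettin1994,hairer1997,reich1999}. The device of making $O(1/h)$ corrections, each of which costs $O(h)$ of the complex domain, goes back to Neishtadt \cite{neishtadt1984}. Castella, Chartier, M\'ehats and Murua \cite{castella2015} use it with a fixed-point iteration in averaging theory. Our iteration is an instance of defect correction \cite{stetter1978}. Gelfreich and Vieiro \cite{gelfreich2024} simplified the forward problem by bounding an explicit interpolating field on a disc of complex parameters, identifying its Taylor polynomial, and applying the maximum principle. We handle the truncation in the same way. Our contribution is to combine these ideas for the inverse problem, so that a single contraction estimate controls both the truncation and the loss.

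\section{Problem setup}\label{sec:setup}

Let $\phi_{t,f}$ be the flow of $\dot y=f(y)$ in $\R^D$. An ODE-net approximates the observed map $\phi_{\Delta t,f}$ by $s\ge1$ numerical steps of size $h=\Delta t/s$ applied to $f_\theta$.

Fix Runge--Kutta coefficients $a_{ij},b_i$, $1\le i,j\le I$, that are consistent, meaning $\sum_ib_i=1$. Fix also an iteration number $L\ge0$. For a vector field $g$, one step of the unrolled scheme from a point $w$ is
\begin{equation}\label{eq:scheme}
\begin{aligned}
v_i^0&=w,\\
v_i^l&=w+h\sum_{j=1}^Ia_{ij}\Big(g(v_j^{l-1})+J_j^{l-1}\,(v_j^l-v_j^{l-1})\Big),\qquad l=1,\dots,L,\\
\Phi^L_{h,g}(w)&=w+h\sum_{i=1}^Ib_i\,g(v_i^L).
\end{aligned}
\end{equation}
Fixed-point iteration is the case $J_j^{l-1}=0$, and Newton--Raphson iteration is the case $J_j^{l-1}=g'(v_j^{l-1})$. These are the two schemes of \cite{zhu2023}. The coefficients enter our estimates only through
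\[
\kappa=\max\Big\{\sum_i|b_i|,\ \max_i\sum_j|a_{ij}|\Big\}\ge1 .
\]

We write $\norm{\cdot}$ for the maximum norm on complex vectors and for the induced operator norm. The open ball in $\C^D$ is $\B(y,r)$, and $\norm{g}_U=\sup_{y\in U}\norm{g(y)}$. We use two textbook facts.
\begin{itemize}
\item Let $G$ be analytic on $|z|<R$ with $\norm{G}\le M$. Then its $k$-th Taylor coefficient has norm at most $MR^{-k}$ (Cauchy's estimate). If also $G(0)=0$, then $\norm{G(z)}\le M|z|/R$ (the Schwarz lemma).
\item Let $f$ be analytic and bounded by $m$ on $\B(y,r)$. Then $\phi_{t,f}(y)$ exists and stays in $\B(y,r)$ for complex $|t|<r/m$, and it is analytic in $t$ and in the initial point.
\end{itemize}

\section{Inverse Modified Error Analysis}

From now on $h>0$ is the actual step size and $z$ is a complex step size.

\subsection{The IMDE of an unrolled scheme as a fixed point}\label{sec:imde}

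Define
\begin{align*}
F_z(y)&=\frac{\phi_{sz,f}(y)-y}{sz}=\int_0^1f\big(\phi_{tsz,f}(y)\big)\,dt,\\
E_z[g](y)&=\frac{(\Phi^L_{z,g})^s(y)-y}{sz}-g(y)=\frac1s\sum_{n=1}^s\sum_{i=1}^Ib_i\,g(v_{n,i})-g(y),
\end{align*}
where $v_{n,i}$ is the stage $v_i^L$ in the $n$-th step from $y$. The last expression in each line also makes sense at $z=0$. We have $E_z[0]=0$, and consistency gives $E_0[g]=0$. By definition,
\begin{equation}\label{eq:residual}
\frac{(\Phi^L_{z,g})^s-\phi_{sz,f}}{sz}=g+E_z[g]-F_z .
\end{equation}

Expand \eqref{eq:scheme} in powers of $z$, using Taylor's formula and, for the Newton systems, the Neumann series. This gives $E_z[g]=\sum_{j\ge1}z^jP_j[g]$, where each $P_j[g]$ is a polynomial in $g$ and its derivatives. If $g$ is itself a power series in $z$, we substitute it into this expansion. When $g$ is analytic in $(z,y)$, the result is the Taylor series of $E_z[g(z,\cdot)]$, by the chain rule. Since the expansion starts at $j=1$,
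\begin{equation}\label{eq:gain}
g\equiv\hat g \pmod{z^n}\quad\Longrightarrow\quad E_z[g]\equiv E_z[\hat g]\pmod{z^{n+1}}\qquad(n\ge0).
\end{equation}

The IMDE is defined as the formal series $f_z=\sum_{k\ge0}z^kf_k$ that satisfies $\Phi^L_{z,f_z}=\phi_{z,f}$. By \eqref{eq:residual} with $s=1$, this condition reads
\begin{equation}\label{eq:fixed}
f_z=F_z-E_z[f_z].
\end{equation}
By \eqref{eq:gain}, equation \eqref{eq:fixed} determines $f_0=f,f_1,f_2,\dots$ one after another. So the IMDE exists and is unique, and each $f_k$ is a polynomial in $f$ and its derivatives. Composing the defining identity $s$ times gives $(\Phi^L_{z,f_z})^s=\phi_{sz,f}$. Hence the same series satisfies \eqref{eq:fixed} for every $s$. Its truncation is
\[
f_h^K=\sum_{k=0}^Kh^kf_k .
\]

\subsection{Main results}

\begin{theorem}[\textbf{Up to the loss, the learned field is exponentially close to the truncated IMDE}]\label{thm:main}
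Let $\Phi_h^L$ be the scheme \eqref{eq:scheme}, with either solver. Let $x\in\R^D$ and $m,r_1,r_2>0$, and let $f$ and $f_\theta$ be analytic and bounded by $m$ on $\B(x,r_1+r_2)$. Put
\[
\Delta t_0=\frac{r_2}{7\kappa m},\qquad \gamma=\frac{r_1}{840\,\kappa^2m}.
\]
If $0<\Delta t=sh<\Delta t_0$, then the loss
\[
\Loss=\norm{(\Phi^L_{h,f_\theta})^s-\phi_{sh,f}}_{\B(x,r_1)}/\Delta t
\]
is well defined, and for every integer $K$ with $0\le K<\gamma/\Delta t$,
\begin{equation}\label{eq:allK}
\norm{f_\theta(x)-f_h^K(x)}\le\frac{e}{e-1}\big(2m\,e^{-K}+\Loss\big).
\end{equation}
In particular, for $K=\lceil\gamma/\Delta t\rceil-1$,
\begin{equation}\label{eq:main}
\norm{f_\theta(x)-f_h^K(x)}\le 9m\,e^{-\gamma/\Delta t}+\frac{e}{e-1}\,\Loss .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The estimate \eqref{eq:main} is \cite[Theorem 3.1]{zhu2023}, under the same hypotheses, with $q=1$, $c_1=9$ and $\gamma_1=\gamma$. The constants there may depend on $m/r_1$, $m/r_2$, $s$, the scheme and the solver. Here they depend only on $m/r_1$, $m/r_2$ and $\kappa$. The way in which $f_\theta$ was trained plays no role.

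The next two statements are not needed for Theorem~\ref{thm:main}. The first shows that nothing is lost by skipping the analysis of the coefficients: a bound for them comes out of the proof. It gives the order estimate of \cite[Theorem 3.4]{zhu2023}, stated here in terms of the order of the unrolled scheme.

\begin{corollary}[\textbf{Growth of the coefficients and order of convergence}]\label{cor:order}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\norm{f_k(x)}\le2m\Big(\frac{sk}{e\gamma}\Big)^k\qquad(k\ge1).
\]
If $\Phi^L_h$ has order $p$, then, with a constant $C_p$ that depends only on $p$,
\[
\norm{f_\theta(x)-f(x)}\le C_p\,m\,(sh/\gamma)^p+\frac{e}{e-1}\,\Loss .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

The second shows that $q=1$ is the best possible exponent when $s\ge2$. It adapts an oscillatory example from \cite{zhu2022}.

\begin{proposition}[\textbf{An exponential remainder cannot be avoided}]\label{prop:sharp}
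Let $s\ge2$, $D=2$ and $x=0$. For every scheme \eqref{eq:scheme}, all $m,r_1,r_2>0$ and every $\Delta t\in(0,\Delta t_0)$, there are fields $f,f_\theta$ satisfying the hypotheses of Theorem~\ref{thm:main} such that $\Loss=0$ and
\[
\norm{f_\theta(x)-f_h^K(x)}=m\,e^{-2\pi(r_1+r_2)/(m\Delta t)}\qquad\text{for all }K.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section*{Summary}

The error estimate for implicitly-templated ODE-nets follows from one fixed-point iteration on shrinking balls. At the actual step size, its iterates approach the learned field up to the loss. As functions of a complex step size, they are bounded and have the truncated IMDE as Taylor polynomial. The resulting remainder is exponentially small, uniformly in the iteration number of the solver.

We have not optimized the constant $840$. As in \cite{zhu2023}, the network is assumed to be analytic and bounded, and the loss is measured on a complex ball. Relating this loss to a training error on finitely many real points is a separate problem, which we do not address.

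\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main} (closeness to the truncated IMDE)}\label{app:main}

The following lemma is the only estimate that involves the solver. We prove it at the end of this subsection.

\begin{lemma}[\textbf{Both solvers are bounded and analytic}]\label{lem:solver}
Let $g$ be analytic and bounded by $M$ on $\B(y,7\rho)$, and let $s\kappa M|z|<\rho$. Then $E_z[g](y)$ is well defined and
\[
\norm{E_z[g](y)}\le2\kappa M .
\]
As long as these hypotheses hold, $E_z[g](y)$ is jointly analytic in $z$, $y$ and any parameter on which $g$ depends analytically.
\end{lemma}

Put $\delta=840\,\kappa^2m\,sh$.

\begin{lemma}[\textbf{Boundedness implies contraction}]\label{lem:contraction}
Let $g,\hat g$ be analytic and bounded by $2m$ on $\B(y,\delta)$, and let $|z|<eh$. Then
\[
\norm{E_z[g](y)-E_z[\hat g](y)}\le e^{-1}\norm{g-\hat g}_{\B(y,\delta)} .
\]
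\end{lemma}
\begin{proof}
Let $G$ be any analytic field bounded by $4m$ on $\B(y,\delta)$. By Lemma~\ref{lem:solver} with $M=4m$ and $\rho=\delta/7$, the function $z\mapsto E_z[G](y)$ is analytic and bounded by $8\kappa m$ on $|z|<30\kappa h$. It vanishes at $z=0$. Since $4e^2<30$, the Schwarz lemma gives
\begin{equation}\label{eq:schwarz}
\norm{E_z[G](y)}\le8\kappa m\,\frac{eh}{30\kappa h}\le\frac{2m}{e}\qquad(|z|<eh).
\end{equation}

Let $\varepsilon=\norm{g-\hat g}_{\B(y,\delta)}$, which we may assume positive, and let $G_\lambda=g+\lambda(\hat g-g)$. This field is bounded by $2m$ for $\lambda\in[0,1]$. It is therefore bounded by $4m$ for complex $\lambda$ within distance $2m/\varepsilon$ of $[0,1]$. By \eqref{eq:schwarz} and Cauchy's estimate in $\lambda$,
\[
\norm{\partial_\lambda E_z[G_\lambda](y)}\le\frac{2m/e}{2m/\varepsilon}=\frac{\varepsilon}{e}\qquad(0\le\lambda\le1).
\]
Integrating over $[0,1]$ proves the lemma.
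\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\kappa m\Delta t<r_2/7$, the exact flow is defined on $\B(x,r_1)$. So is the numerical map, by Lemma~\ref{lem:solver} with $M=m$ and $\rho=r_2/7$. By \eqref{eq:residual},
\[
\Loss=\norm{f_\theta+E_h[f_\theta]-F_h}_{\B(x,r_1)} .
\]
The condition $K<\gamma/\Delta t$ means $K\delta<r_1$. So the balls $B_n=\B(x,r_1-n\delta)$, $0\le n\le K$, all contain $x$, and $\B(y,\delta)\subset B_n$ for $y\in B_{n+1}$. For $|z|<eh$ and $0\le n<K$ define
\[
g_0(z,\cdot)=f\ \text{ on }B_0,\qquad g_{n+1}(z,\cdot)=F_z-E_z[g_n(z,\cdot)]\ \text{ on }B_{n+1}.
\]

\emph{Step 1: $g_n$ is analytic and bounded by $2m$ on $\{|z|<eh\}\times B_n$.}
This is clear for $n=0$. Assume it for some $n<K$. Since $m|sz|<\delta$, the function $F_z(y)$ is analytic and bounded by $m$ for $y\in B_{n+1}$. Lemma~\ref{lem:solver}, with $M=2m$ and $\rho=\delta/7$, shows that $g_{n+1}$ is well defined and analytic. Lemma~\ref{lem:contraction} with $\hat g=0$ bounds it by $m+2m/e\le2m$.

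\emph{Step 2: $g_K$ is close to the truncated IMDE.}
We have $g_0\equiv f_z\pmod z$. If $g_n\equiv f_z\pmod{z^{n+1}}$, then \eqref{eq:gain} and \eqref{eq:fixed} give
\[
g_{n+1}\equiv F_z-E_z[f_z]=f_z\pmod{z^{n+2}}.
\]
Thus $f_z^K(x)$ is the Taylor polynomial of degree $K$ of $g_K(z,x)$. By Step 1 and Cauchy's estimate, the $k$-th Taylor coefficient of $g_K(z,x)$ has norm at most $2m(eh)^{-k}$. Hence
\begin{equation}\label{eq:tail}
\norm{g_K(h,x)-f_h^K(x)}\le2m\sum_{k>K}e^{-k}=\frac{2m\,e^{-K}}{e-1}.
\end{equation}

\emph{Step 3: $g_K$ is close to the network.}
Take $z=h$ and let $d_n=\norm{f_\theta-g_n(h,\cdot)}_{B_n}$, so that $d_0\le2m$. On $B_{n+1}$,
\[
f_\theta-g_{n+1}=\big(f_\theta+E_h[f_\theta]-F_h\big)-\big(E_h[f_\theta]-E_h[g_n]\big).
\]
Lemma~\ref{lem:contraction} gives $d_{n+1}\le\Loss+e^{-1}d_n$, and therefore
\begin{equation}\label{eq:network}
\norm{f_\theta(x)-g_K(h,x)}\le d_K\le2m\,e^{-K}+\frac{e}{e-1}\,\Loss .
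\end{equation}

Adding \eqref{eq:tail} and \eqref{eq:network} gives \eqref{eq:allK}. The choice $K=\lceil\gamma/\Delta t\rceil-1\ge\gamma/\Delta t-1$ gives \eqref{eq:main}, because $2e^2/(e-1)<9$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:solver}]
Consider one step of size $z$ from a point $w\in\B(y,\rho)$, and let $u^l=(v_i^l-w)_{1\le i\le I}$. We show by induction that $\norm{u^l}\le3\rho$, starting from $u^0=0$.

If $\norm{u^{l-1}}\le3\rho$, then every $v_j^{l-1}$ lies in $\B(y,4\rho)$. Cauchy's estimate then gives $\norm{J_j^{l-1}}\le M/(3\rho)$ for either solver. The stage equations in \eqref{eq:scheme} read
\[
u_i^l-z\sum_ja_{ij}J_j^{l-1}u_j^l=z\sum_ja_{ij}\big(g(v_j^{l-1})-J_j^{l-1}u_j^{l-1}\big).
\]
The left side is $(\mathrm{Id}-A)u^l$ for a linear map $A$ with $\norm{A}\le\kappa M|z|/(3\rho)\le1/3$. The right side has norm at most $2\kappa M|z|\le2\rho$. So $u^l$ is uniquely defined and $\norm{u^l}\le\frac32\cdot2\rho=3\rho$.

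The step moves $w$ by at most $\kappa M|z|<\rho/s$. Hence all $s$ steps from $y$ start in $\B(y,\rho)$, and all their stages lie in $\B(y,4\rho)$. The sum defining $E_z[g](y)$ is therefore bounded by $\kappa M+M\le2\kappa M$. It is obtained by finitely many arithmetic operations, evaluations of $g$ and $g'$ inside $\B(y,4\rho)$, and inversions of invertible matrices. Each of these preserves analyticity.
\end{proof}

\begin{remark}
For fixed-point iteration, the map $u^{l-1}\mapsto u^l$ above is a contraction of the ball $\norm{u}\le3\rho$, with constant $1/3$. Its fixed point solves the Runge--Kutta equations exactly, and it is analytic by the implicit function theorem. So Lemma~\ref{lem:solver}, and with it Theorem~\ref{thm:main}, also holds for the exactly solved schemes of \cite{zhu2022}.
\end{remark}

\subsection{Proof of Corollary \ref{cor:order} (coefficients and order of convergence)}\label{app:order}

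\begin{proof}
Steps 1 and 2 above do not involve $f_\theta$ or $\Delta t_0$. They need only $Ksh<\gamma$. With $K=k$ they give $\norm{f_k(x)}\le2m(eh)^{-k}$ for every $0<h<\gamma/(sk)$. Letting $h$ tend to $\gamma/(sk)$ proves the first bound.

If $\Phi_h^L$ has order $p$, then $f$ satisfies \eqref{eq:fixed} with $s=1$ modulo $z^p$. By \eqref{eq:gain}, $f_1=\dots=f_{p-1}=0$. Let $\tau=\Delta t/\gamma$ and take $K$ as in \eqref{eq:main}, so that $K\tau<1$. Then
\[
\norm{f_h^K(x)-f(x)}\le2m\sum_{k=p}^Ke^{-k}(k\tau)^k\le2m\,\tau^p\sum_{k\ge1}k^pe^{-k}.
\]
Since $e^{-1/\tau}\le p!\,\tau^p$, the second bound follows from \eqref{eq:main} with $C_p=9\,p!+2\sum_{k\ge1}k^pe^{-k}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp} (sharpness of the exponent)}\label{app:sharp}

\begin{proof}
Let $\omega=2\pi/(m\Delta t)$ and $\varepsilon=me^{-\omega(r_1+r_2)}$, and take
\[
f(y)=(m,0),\qquad f_\theta(y)=(m,\varepsilon\cos\omega y_1).
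\]
Both fields are bounded by $m$ on $\B(0,r_1+r_2)$. The scheme is exact for the constant field $f$, so $f_h^K=f$ and $\norm{f_\theta(0)-f_h^K(0)}=\varepsilon$.

For $f_\theta$, the first coordinate is integrated exactly. The first coordinate of the stage $v_{n,i}$ is $y_1+(n-1+c_i)mh$, where $c_i=\sum_ja_{ij}$ if $L\ge1$ and $c_i=0$ if $L=0$. After $s\ge2$ steps, the second coordinate has changed by
\[
h\varepsilon\sum_ib_i\sum_{n=1}^s\cos\Big(\omega y_1+\frac{2\pi(n-1+c_i)}{s}\Big)=0 .
\]
Hence $\Loss=0$.
\end{proof}

\end{document}
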